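\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\capa}{\operatorname{cap}}

\title{Asymptotic Optimality of Distributed Index Policies for Content Delivery Networks with Small Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study average cost server allocation in content delivery networks with resource pooling. We assume that each server stores at most $k$ files, that the load is bounded away from one, and that the files have comparable rates and comparable convex costs of polynomial growth. On every such network, some distributed index policy with time-periodic tables is within a factor $1+C\eta^c$ of the centralized optimum. Here $\eta$ measures the capacity shared by pairs of files, and $C,c>0$ do not depend on the size or the topology of the network. This holds although Whittle's relaxation is not tight. For highly replicated random placements, fixed tables suffice. In general, fixed tables can lose a factor of order $\log k$, and for large $k$ the optimal cost is NP-hard to approximate within a factor of this order.
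\end{abstract}

\section{Introduction}

A Content Delivery Network (CDN) copes with heavy demand for a file by keeping copies of it on many servers. Under resource pooling, all these servers may work on the same request at once~\cite{SV}. Each server also holds other files, so it must decide continually which one to transmit. In principle, the right decision depends on every queue in the network.

Pattathil, Borkar and Kasbekar~\cite{PBK} cast this problem as an average cost Markov Decision Process (MDP) and proposed a Whittle-like heuristic. Each file reports to each of its servers an index that depends only on its own queue length, and each server works on the file with the best index. They established indexability and tested the heuristic by simulation, but gave no bound on its distance from the optimum. We ask how much is lost by this architecture when the indices are chosen as well as possible.

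Our results concern networks with at most $k$ files per server, load at most $\rho<1$, comparable rates, and comparable convex costs of polynomial growth. The key parameter is the \emph{overlap} $\eta$, defined in (\ref{eq:overlap}). For example, $\eta=O(1/d)$ if each file is stored on $d$ equal servers and no two files share more than one server. We allow a server to divide its capacity into slices, each with its own index table. We prove the following.
\begin{enumerate}
\item \emph{Index policies are asymptotically optimal on every placement.} Some index policy, whose tables vary periodically in time, costs at most $1+C\eta^c$ times the optimum over all centralized policies (Theorem~\ref{thm:main}). No symmetry, graph limit, indexability or attractor condition is needed.
\item \emph{Fixed tables suffice for highly replicated random placements.} The optimal cost is then given asymptotically by an explicit convex program (Theorem~\ref{thm:stat} and Corollary~\ref{cor:random}).
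\item \emph{General placements are harder, even with linear costs and arbitrarily small overlap.} There are networks on which every index policy with fixed tables loses a factor $\frac18\log k$ (Theorem~\ref{thm:clock}). For large $k$, the optimal cost is NP-hard to approximate within $\frac14\log k$ (Theorem~\ref{thm:hard}).
\end{enumerate}
Thus, at small overlap, a server that has a clock and sees its own queues has almost all the useful information. The first result is an existence theorem. Its indices are not those of~\cite{PBK}, and the exponent $c$ that we obtain is small.

We next discuss earlier work. Weber and Weiss~\cite{WW} proved that Whittle's policy~\cite{Whittle} is asymptotically optimal under a global attractor condition. Later results cover non-indexable arms~\cite{Verloop}, dispense with the attractor condition~\cite{Hong}, and allow several actions and constraints~\cite{FMN}. In these works each constraint is shared by many arms, so that replacing it by its average loses little. Here each constraint involves at most $k$ files, and the averaged problem can underestimate the optimum by a constant factor (Section~\ref{sec:stat}).

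For a fixed parallel-server network, threshold and index rules are asymptotically optimal in heavy traffic under resource pooling conditions~\cite{BW,MS}; see~\cite{Xie} for recent work. For large networks, \cite{SV} computes delays under balanced fairness, \cite{TX} designs sparse architectures with vanishing queueing delay, and \cite{DS} analyzes serving the longest of a few sampled queues. These results do not approximate the optimal cost of an arbitrary large network at a fixed load. The hardness theorems of~\cite{PT} concern networks with routing and general restless bandits, rather than single-hop queues.

The closest result in spirit is that of Jackson and Lacker~\cite{JL}, extended by Devey~\cite{Devey}. They show that distributed controls are nearly optimal for many weakly coupled diffusions, and our overlap is the analogue of their measure of coupling. Their horizon is finite, their agents interact through smooth costs, and they need joint convexity or a smallness condition. Our files interact through hard constraints over an infinite horizon, and we also obtain the index form of the policy.

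Our proofs borrow three ideas. The first is Border's description of the feasible outcomes of an auction~\cite{Border}. The second is to remove correlations by conditioning on a few random coordinates~\cite{Montanari,RT}. The third is to compare the real system with independent virtual ones, as in~\cite{Hong}; we do so through the basic coupling of particle systems~\cite{Liggett}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:value} proves two estimates for the centralized problem that are uniform in the network. Section~\ref{sec:index} constructs the policy and bounds its optimality gap. Section~\ref{sec:limits} contains the negative results, and Section~\ref{sec:conc} concludes.

We end this section with the idea that replaces Whittle's relaxation. Suppose the queues are stationary and independent, with laws $p_i$ and arrival rates $\Lambda_i$. Fix thresholds $m_i$. Requests above the thresholds can be removed only by servers that store such a request. If server $j$ has capacity $\mu_j$ and stores the files $F_j$, it follows that
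\begin{equation}\label{eq:border}
\sum_i\Lambda_i\,p_i(\ge m_i)\ \le\ \sum_j\mu_j\Big(1-\prod_{i\in F_j}p_i(\le m_i)\Big).
\end{equation}
These are inequalities of Border's type. We show that an index policy can nearly match the cost of any laws that nearly satisfy a time-dependent form of (\ref{eq:border}). A centralized policy may violate (\ref{eq:border}) by correlating the queues. However, its laws nearly satisfy the time-dependent form once we condition on the histories of a small fraction of the files.

\section{Model and problem formulation}
\label{sec:model}

We use the model of~\cite{PBK}. There are $N$ files and $M$ servers. Server $j$ stores the nonempty set $F_j$ of files, and $S_i$ is the set of servers that store file $i$. Requests for file $i$ arrive as a Poisson process of rate $\Lambda_i$, and $X_i(t)$ is the number present. The controller chooses rates $\xi_{ij}(t)\ge0$ subject to
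\[
\sum_{i\in F_j}\xi_{ij}(t)\le\mu_j\qquad\text{for all } j,t.
\]
When $X_i(t)>0$, it decreases by one at rate $\sum_{j\in S_i}\xi_{ij}(t)$. A policy may randomize and may use the entire past of the network. The network starts empty. With $f(x)=\sum_if_i(x_i)$, the cost of a policy $\pi$ and the optimal cost are
\[
\beta(\pi)=\limsup_{T\to\infty}\frac1T\int_0^T\E f(X(t))\,dt,\qquad \beta^*=\inf_\pi\beta(\pi).
\]

\noindent\textbf{Assumptions:} Fix an integer $k\ge2$ and numbers $\rho\in(0,1)$, $B\ge1$, $q\ge1$.
\begin{itemize}
\item[(A1)] $|F_j|\le k$ for all $j$.
\item[(A2)] There are $a_{ij}\ge0$ with $\sum_{i\in F_j}a_{ij}=\mu_j$ and $A_i:=\sum_{j\in S_i}a_{ij}\ge\Lambda_i/\rho$.
\item[(A3)] $\Lambda_i\ge1/B$ and $\sum_{j\in S_i}\mu_j\le B$ for all $i$.
\item[(A4)] Each $f_i$ is convex on $\{0,1,\dots\}$, and $x^q/B\le f_i(x)\le Bx^q$.
\end{itemize}
Assumption (A2) says that the load is at most $\rho$. In Sections~\ref{sec:model}--\ref{sec:index}, $C$ and $c$ denote positive constants that depend only on $k,\rho,B,q$ and may change from line to line. Logarithms are natural. Note that $1/B\le\Lambda_i\le A_i\le B$, that $\sum_j\mu_j\le BN$, and that by convexity
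\[
0<f_i'(x):=f_i(x+1)-f_i(x)\le C(1+x)^{q-1}.
\]

Let $J_{il}=\sum_{j\in S_i\cap S_l}\mu_j$ be the capacity shared by files $i$ and $l$. The network has \emph{overlap at most} $\eta$ if
\begin{equation}\label{eq:overlap}
\frac1N\sum_i\eta_i\le\eta,\qquad\text{where }\ \eta_i=\sum_{l\ne i}J_{il}^2 .
\end{equation}

In an \emph{index policy}, each server $j$ divides its capacity into finitely many slices. A slice has a table of indices $I_i(x)$, $i\in F_j$, nondecreasing in $x$. It gives its whole rate to the nonempty file with the largest $I_i(X_i(t))$, with ties broken by file label. The policy is \emph{stationary} if the slices and tables are fixed. It is \emph{periodic} if they are piecewise constant functions of time with a common period. Up to a sign convention, the policy of~\cite{PBK} is a stationary index policy with one slice per server. So are Max-Weight and the $c\mu$ rule.

We shall use an equivalent description of the dynamics. Server $j$ \emph{rings} at the points of a Poisson process of rate $\mu_j$. At a ring it selects file $i$ with probability $\xi_{ij}/\mu_j$ and removes one of its requests, if there is one. We give each ring of server $j$ an independent \emph{owner}, equal to $i$ with probability $a_{ij}/\mu_j$. File $i$ therefore owns rings at rate $A_i$.

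Giving priority to the owner at every ring is a stationary index policy. Under it, each queue is dominated by an M/M/1 queue of load $\rho$, so its cost is at most $CN$. Under any policy, $X_i$ dominates an M/M/1 queue with rates $\Lambda_i$ and $B$. Hence
\begin{equation}\label{eq:order}
N/B^3\le\beta^*\le CN.
\end{equation}

\section{Structural Properties of the Value Function}
\label{sec:value}

We show that losing a small fraction of the capacity costs little, and that an optimal policy rarely has long queues. These facts do not require small overlap.

By \emph{speed} $s$ we mean that every $\mu_j$ is multiplied by $s$. Put $s_0=(1+\rho)/2$ and $\epsilon=(1-\rho)/(4B)$. For $s\in[s_0,2]$ we have $sA_i-\Lambda_i\ge2\epsilon$. Fix a discount rate $\alpha>0$, let $V$ be the discounted value function at speed $s$, and put $\beta_\alpha(s)=\alpha V(0)$. Serving owners shows that $\beta_\alpha(s)\le CN$.

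The rates are bounded and $f$ grows polynomially. By standard theory~\cite{GH}, $V$ has polynomial growth, and it is optimal at a ring of server $j$ to move from $x$ to a state $x^j$ that minimizes $V$ over $\{x\}\cup\{x-e_l:l\in F_j,\ x_l>0\}$. Moreover $\alpha V=f+\cL V$, where
\[
\cL\varphi(x)=\sum_l\Lambda_l\big(\varphi(x+e_l)-\varphi(x)\big)+s\sum_j\mu_j\big(\varphi(x^j)-\varphi(x)\big).
\]
The function $V$ is nondecreasing, since a smaller system can copy the decisions of a larger one. Let $\nu=\alpha\int_0^\infty e^{-\alpha t}\,\Pp(X(t)\in\cdot)\,dt$ under the optimal policy started at $0$. Then $\nu(f)=\beta_\alpha(s)$, and for $\varphi$ of polynomial growth,
\begin{equation}\label{eq:dynkin}
\nu(\cL\varphi)=\alpha\big(\nu(\varphi)-\varphi(0)\big).
\end{equation}
No constant below depends on $\alpha$.

\begin{lemma}\label{lem:speed}
We have $\beta_\alpha(1)\le\beta^*$. For $s_0\le s'\le s\le2$,
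\[
\beta_\alpha(s')\le\beta_\alpha(s)+CN(s-s').
\]
\end{lemma}

\begin{proof}
At speed $1$, any policy satisfies $V(0)\le\E V(X(t))\le\int_0^\infty e^{-\alpha u}\E f(X(t+u))\,du$. Averaging over $t\in[0,T]$ and letting $T\to\infty$ gives the first claim.

For the second, fix $s$ and define the nonnegative functions
\[
b_i(x)=V(x+e_i)-V(x),\qquad \theta_j(x)=V(x)-V(x^j),\qquad \Theta=\sum_j\mu_j\theta_j .
\]
We first show that $\nu(\Theta)\le CN$. Since $V\ge V(0)$, (\ref{eq:dynkin}) gives
\begin{equation}\label{eq:prices}
s\,\nu(\Theta)\le\sum_i\Lambda_i\nu(b_i).
\end{equation}
From $x+e_i$, a ring of server $j$ can lead to $x^j+e_i$. If $j\in S_i$, it can also lead to $x$. Subtracting the dynamic programming equation at $x$ from that at $x+e_i$ therefore gives
\begin{equation}\label{eq:sub}
\cL b_i\ge\alpha b_i-f_i'+g_i,\qquad g_i(x):=s\sum_{j\in S_i}\mu_j\big(b_i(x^j)-\theta_j(x)\big)^+ .
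\end{equation}
By (\ref{eq:dynkin}), $\nu(g_i)\le\nu(f_i')$.

Next we control the downward jumps of $b_i$. Put
\[
\Gamma_i(x)=s\sum_j\mu_j\frac{\big((b_i(x)-b_i(x^j))^+\big)^2}{1+b_i(x)},\qquad \psi(b)=(1+b)\log(1+b)-b .
\]
We have $\psi''(b)=1/(1+b)$ and $0\le\psi(b)\le b\psi'(b)$. Taylor's formula and (\ref{eq:sub}) yield
\[
\cL\psi(b_i)\ge\psi'(b_i)\cL b_i+\tfrac12\Gamma_i\ge\alpha\psi(b_i)-f_i'\log(1+b_i)+\tfrac12\Gamma_i .
\]
By (\ref{eq:dynkin}) again, $\nu(\Gamma_i)\le2\nu\big(f_i'\log(1+b_i)\big)$.

For $j\in S_i$ and any $\kappa>0$,
\[
b_i(x)\le\theta_j(x)+\big(b_i(x^j)-\theta_j(x)\big)^++\kappa(1+b_i(x))+\frac{\big((b_i(x)-b_i(x^j))^+\big)^2}{4\kappa(1+b_i(x))}.
\]
Multiply by $sa_{ij}$, sum over $i$ and $j$, integrate, and use (\ref{eq:prices}). The result is
\[
2\epsilon\sum_i\nu(b_i)\le\sum_i\nu\Big(f_i'+2B\kappa(1+b_i)+\frac{f_i'\log(1+b_i)}{2\kappa}\Big).
\]
Take $\kappa=\epsilon/(4B)$. The inequality $\log z\le z$ gives
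\[
f_i'\log(1+b_i)\le\epsilon\kappa(1+b_i)+f_i'\log\frac{f_i'}{\epsilon\kappa}\le\epsilon\kappa(1+b_i)+C(1+f_i).
\]
Hence $\epsilon\sum_i\nu(b_i)\le C(N+\nu(f))\le CN$, and $\nu(\Theta)\le CN$ by (\ref{eq:prices}).

Finally, use the same decisions $x\mapsto x^j$ at any other speed $s'$, and let $\nu'$ be the resulting discounted law. The new generator maps $V$ to $\alpha V-f+(s-s')\Theta$. So (\ref{eq:dynkin}) for this chain gives
\[
\beta_\alpha(s')\le\nu'(f)=\beta_\alpha(s)+(s-s')\nu'(\Theta).
\]
For a fixed network and a fixed $\alpha$, $\Theta$ has polynomial growth uniformly in $s$, and the queues are bounded by the numbers of arrivals. Thus $\beta_\alpha$ is Lipschitz, and $\nu'(\Theta)\to\nu(\Theta)$ as $s'\to s$. It follows that $\beta_\alpha'\ge-CN$ almost everywhere, which proves the claim.
\end{proof}

The bound $\nu(f)\le CN$ gives tails of order $K^{-q}$. We need a strictly better exponent.

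\begin{lemma}\label{lem:tail}
There is $c_1\in(0,1]$, depending only on $\rho,B,q$, such that for $s\in[s_0,1]$ and $K\ge1$,
\[
\sum_i\nu(x_i\ge K)\le CNK^{-q-c_1}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the optimal process at speed $s$. Let $\bar Y$ have the law $N^{-1}\sum_i\nu(x_i\in\cdot)$, so that $\E\bar Y^q\le C$. Fix a large $T$ and put $\gamma=T^{-1/(q+1)}$. We construct a policy at speed $s+\gamma$ that imitates $Y$ but avoids its long queues.

\emph{Step 1: the policy.} Let $L(t)$ decrease from $T$ to $0$ with slope $-\epsilon$, jump back to $T$, and repeat. Give it an independent uniform phase, so that $L(t)$ is uniform on $[0,T]$ and independent of $Y$. The jumps of $L$ divide time into cycles.

Split the rings into main rings, of rates $s\mu_j$, and extra rings, of rates $\gamma\mu_j$. Simulate $Y$ with the real arrivals and the main rings. File $i$ keeps a main queue $X_i$, which receives its arrivals, and a side queue $X_i'$. At the end of each cycle, the main queue is emptied into the side queue. An extra ring serves the side queue of its owner. A main ring with owner $o$ serves $X_o$ if $X_o>L(t)$. Otherwise it serves the main queue of the file selected by $Y$, if any.

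\emph{Step 2: queue bounds.} Let $Q_i(t)$ be the supremum, over times $u\le t$ in the current cycle, of
\[
\#\{\text{arrivals to $i$ in }[u,t]\}-\#\{\text{main rings owned by $i$ in }(u,t]\}+\epsilon(t-u).
\]
Considering the last time at which $X_i\le L$ shows that $X_i(t)\le L(t)+Q_i(t)$. Since $\Lambda_i+\epsilon\le sA_i-\epsilon$, the exponential maximal inequality gives $\Pp(Q_i(t)>y)\le e^{-cy}$, conditionally on the phase.

Let $U_n$ be the side queue of file $i$ just after the $n$th transfer, with $U_0=0$. Then $U_n\le(U_{n-1}-\Pi_n)^++Q^{(n)}$, where $\Pi_n$ counts the extra rings owned by $i$ in the cycle and $Q^{(n)}$ is the final value of $Q_i$. Given the phase, these three variables are independent. In a full cycle, $\Pi_n$ is Poisson with mean at least $c\gamma T$. So for a small constant $\lambda>0$,
\[
\E e^{\lambda U_n}\le C\big(1+e^{-c\gamma T}\E e^{\lambda U_{n-1}}\big).
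\]
For large $T$ this gives $\E e^{\lambda U_n}\le C$ for all $n$. At time $v$ after a transfer, the $q$th moment of $X_i'$ is therefore at most $Ce^{-c\gamma v}$. Averaging over the phase,
\begin{equation}\label{eq:side}
\E X_i'(t)^q\le C/(\gamma T)=C\gamma^q .
\end{equation}

\emph{Step 3: the cost.} Let $\ell=C\log T\le T$, with the constant chosen so that $\E[(T+Q_i)^q;Q_i>\ell]\le1/T$. If $Q_i\le\ell$, then $X_i\le L+\ell\le2T$. By convexity,
\begin{equation}\label{eq:pointwise}
f_i(X_i)\le f_i(Y_i)\big(1-\tfrac12\one_{Y_i>4T}\big)+C(L+\ell)^{q-1}(X_i-Y_i)^++B(T+Q_i)^q\one_{Q_i>\ell}.
\end{equation}
The sum $D=\sum_i(X_i-Y_i)^+$ is zero at the start of each cycle. It can increase, by one, only at a main ring whose owner satisfies $L<X_o\le Y_o$. An increase at time $v$ lasts for at most $L(v)/\epsilon$, during which $L\le L(v)$. Hence the discounted average of $\E[(L+\ell)^{q-1}D]$ is at most
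\[
\frac{CN}{T}\int_0^T(y+\ell)^q\,\Pp(\bar Y>y)\,dy\le CN\Big(\frac{\E(\bar Y\wedge T)^{q+1}}{T}+\gamma\Big)\le CN .
\]
In particular, the discounted average of $\E f(X)$ is at most $CN$. We also have $f_i(X_i+X_i')\le f_i(X_i)+CX_i'(X_i+X_i')^{q-1}$. By (\ref{eq:side}) and H\"older's inequality, the side queues add at most $CN\gamma$.

Write $\tau(T)=\E[\bar Y^q;\bar Y>T]$. Summing (\ref{eq:pointwise}) and discounting, we obtain
\[
\beta_\alpha(s+\gamma)\le\beta_\alpha(s)-\frac{N}{2B}\tau(4T)+CN\Big(\frac{\E(\bar Y\wedge T)^{q+1}}{T}+\gamma\Big).
\]
By Lemma~\ref{lem:speed}, the extra speed can save at most $CN\gamma$. Therefore
\begin{equation}\label{eq:selfimprove}
\tau(4T)\le C_0\Big(\frac{\E(\bar Y\wedge T)^{q+1}}{T}+T^{-1/(q+1)}\Big).
\end{equation}

\emph{Step 4: a differential inequality.} Put $\sigma(T)=\E[\bar Y^{q+1};\bar Y\le T]/T$. For $a\ge4$, the fraction in (\ref{eq:selfimprove}) is at most $a\sigma(aT)+a^{-q}\tau(aT)$, and $\tau(aT)\le\tau(4T)$. Choose $a$ with $C_0a^{-q}\le1/2$. Then $\tau(T)\le C\sigma(T)+CT^{-1/(q+1)}$ for all large $T$.

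The function $m(T)=\tau(T)+\sigma(T)=\E[\bar Y^q\min(1,\bar Y/T)]$ is bounded by $C$, is locally Lipschitz, and has derivative $-\sigma(T)/T$ almost everywhere. So for a small enough $c_1<1/(q+1)$,
\[
\big(T^{c_1}m(T)\big)'=T^{c_1-1}\big(c_1m(T)-\sigma(T)\big)\le CT^{c_1-1-1/(q+1)}
\]
for almost all large $T$. The right side is integrable at infinity, so $m(T)\le CT^{-c_1}$. Since $K^q\,\Pp(\bar Y\ge K)\le m(K)$, the lemma follows.
\end{proof}

\section{Asymptotic Optimality of Index Policies}
\label{sec:index}

Fix a sufficiently small time step $h>0$, and put
\[
K=\lfloor h^{-1/(q+1)}\rfloor,\qquad \gamma=K^{-c_1/2},\qquad s=1-\gamma .
\]
We may assume $h\le1/(2B)$ and $s\ge s_0$. Note that $hK^q\le1/K\le\gamma^2$.

Let $\cP$ be the set of tuples $p=(p_1,\dots,p_N)$ of laws on $\{0,\dots,K\}$. We write $p(\varphi)$ for the mean of $\varphi$ under the product law. Let $\cC$ be the polytope of functions $V(y)=\sum_iV_i(y_i)$ such that $V_i(0)=0$ and the increments $W_i(y)=V_i(y)-V_i(y-1)$ satisfy
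\[
0\le W_i(1)\le\dots\le W_i(K+1)\le1 .
\]
Set $W_i(0)=0$. Write $p\preceq\bar p$ if $p(V)\le\bar p(V)$ for all $V\in\cC$. This is the increasing convex order in each coordinate, so it implies $p(f)\le\bar p(f)$. For $y\in\{0,\dots,K\}^N$ and $p,p'\in\cP$, define
\begin{align*}
HV(y)&=V(y)+h\sum_i\Lambda_iW_i(y_i+1)-hs\sum_j\mu_j\max_{i\in F_j}W_i(y_i),\\
\Delta(p,p')&=\max_{V\in\cC}\big(p(HV)-p'(V)\big).
\end{align*}
The condition $\Delta(p,p')=0$ is the time-dependent form of (\ref{eq:border}) at speed $s$.

\begin{lemma}\label{lem:convex}
For $V\in\cC$, the function $HV$ is nondecreasing and convex in each coordinate. Hence $p\preceq\bar p$ implies $p(HV)\le\bar p(HV)$.
\end{lemma}

\begin{proof}
As a function of $y_i=y$, $HV$ equals $V_i(y)+h\Lambda_iW_i(y+1)-h\Psi(W_i(y))$ plus a constant, where $\Psi$ is nondecreasing and $B$-Lipschitz. Put $u_y=W_i(y+1)-W_i(y)\ge0$ and $v_y=\Psi(W_i(y+1))-\Psi(W_i(y))\in[0,Bu_y]$. The first difference is
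\[
W_i(y+1)+h\Lambda_iu_{y+1}-hv_y\ge(1-hB)u_y\ge0 .
\]
The second difference is
\[
u_y+h\Lambda_i(u_{y+1}-u_y)-hv_y+hv_{y-1}\ge(1-2hB)u_y\ge0 .
\]
For the last claim, replace the marginals one at a time.
\end{proof}

A \emph{ranking} is a total order on the pairs $(i,y)$, $1\le y\le K$, in which $(i,y+1)$ is above $(i,y)$. In state $x$, the \emph{winner} at server $j$ is the nonempty file $i\in F_j$ whose pair $(i,x_i\wedge K)$ is highest. For a probability distribution $\omega$ on rankings, let
\[
R_i(x)=s\sum_{j\in S_i}\mu_j\,\omega(\text{$i$ wins at $j$ in state $x$}).
\]
Given $p\in\cP$, let $\bar R_i(y)$ be the mean of $R_i$ when $x_i=y$ and the other coordinates are independent with laws $p_l$. Let $\Phi(p,\omega)$ be the tuple of laws obtained from the $p_i$ by moving from $y$ to $y+1$ with probability $h\Lambda_i$, and to $y-1$ with probability $h\bar R_i(y)$. It is affine in $\omega$, and
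\begin{equation}\label{eq:greedy}
\min_\omega\Phi(p,\omega)(V)=p(HV),\qquad V\in\cC .
\end{equation}
Indeed, the minimum is attained by ranking the pairs lexicographically by $(W_i(y),y,i)$.

For tuples $p,p'$ of laws on the nonnegative integers, put
\[
d(p,p')=\sum_i\sum_{m\ge0}\big(p_i(>m)-p_i'(>m)\big)^+ .
\]
This satisfies the triangle inequality. It equals $\sum_i\E(Y_i-Y_i')^+$ under the quantile couplings of $Y_i\sim p_i$ and $Y_i'\sim p_i'$. It is also the maximum of $\sum_i(p_i(\varphi_i)-p_i'(\varphi_i))$ over nondecreasing $1$-Lipschitz functions $\varphi_i$.

\begin{lemma}\label{lem:step}
For any $p,\bar p\in\cP$, there are $\omega$ and $p'\in\cP$ such that
\[
p'\preceq\bar p\qquad\text{and}\qquad d(\Phi(p,\omega),p')\le\Delta(p,\bar p).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:greedy}) and the minimax theorem, there is one $\omega$ with $\Phi(p,\omega)(V)-\bar p(V)\le\Delta(p,\bar p)$ for all $V\in\cC$. Let $G_i(m)$ and $\bar G_i(m)$ be the means of $(y-m)^+$ under $\Phi(p,\omega)_i$ and $\bar p_i$. Put $\delta_i=\max_m(G_i(m)-\bar G_i(m))^+$. Taking each $V_i$ to be zero or of the form $(y-m)^+$ shows that $\sum_i\delta_i\le\Delta(p,\bar p)$.

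The function $\tilde G_i=(G_i-\delta_i)^+$ is convex and nonincreasing, and its decrements are at most those of $G_i$. It is bounded by $\bar G_i$, so it vanishes at $K$. Thus $p_i'(>m)=\tilde G_i(m)-\tilde G_i(m+1)$ defines $p'\in\cP$ with $p'\preceq\bar p$. Finally, $d(\Phi(p,\omega),p')=\sum_i(G_i(0)-\tilde G_i(0))\le\sum_i\delta_i$.
\end{proof}

\subsection{Proposed Policy}

A \emph{plan} is a sequence $(p^n,\omega^n)_{n\ge0}$ with $p^n\in\cP$ and with some period $n_0$. Its \emph{cost} and its \emph{loss} are
\[
\frac1{n_0}\sum_{n<n_0}p^n(f)\qquad\text{and}\qquad\frac1{n_0h}\sum_{n<n_0}d\big(\Phi(p^n,\omega^n),p^{n+1}\big).
\]
A plan defines the following policy.

\medskip
\emph{During the window $[nh,(n+1)h)$, server $j$ has two kinds of slices for each owner $o\in F_j$. A reserved slice, of rate $\gamma a_{oj}$, gives priority to $o$ and then to the other files in order of their labels. For each ranking $z$, an ordinary slice, of rate $sa_{oj}\omega^n(z)$, serves $o$ if $X_o>K$, and otherwise serves the winner under $z$.}
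\medskip

This is an index policy of period $n_0h$, and it is stationary if $n_0=1$. A server needs only the order induced on its own pairs, of which there are at most $kK$. After identical slices are merged, their number is bounded independently of $N$.

\begin{lemma}\label{lem:track}
There is a constant $C_*$ with the following property. Put $P=C_*K^q/\gamma$. If the overlap is at most $h^2$, then the policy $\pi$ of any plan satisfies
\[
\beta(\pi)\le\mathrm{cost}+P\cdot\mathrm{loss}+CN\gamma .
\]
\end{lemma}

\begin{proof}
We use independent virtual queues $Y_i$, with $Y_i(nh)\sim p_i^n$. In window $n$, $Y_i$ is a birth and death chain with rates $\Lambda_i$ and $\bar R_i(y)$, computed from $(p^n,\omega^n)$. Applying its generator twice to a $1$-Lipschitz function gives a function bounded by $8B^2$. So the laws at the end of the window have $d$-distance at most $CNh^2$ to $\Phi(p^n,\omega^n)$. At that time we move each $Y_i$, independently, to the law $p_i^{n+1}$ by the quantile coupling.

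Couple $Y$ with the real process $X$ as follows. They share their arrivals. At a ring of an ordinary slice with ranking $z$, let $l$ be the winner at that server under $z$ in state $Y$, if there is one. Decrease $Y_l$ with probability $\min\{1,\bar R_l(Y_l)/R_l(Y)\}$. In addition, let each $Y_l$ decrease on its own at rate $(\bar R_l(Y_l)-R_l(Y))^+$. Then $Y$ has the prescribed law. We follow the changes of $D=\sum_i(X_i-Y_i)^+$, which arrivals leave unchanged.

\emph{Reserved rings.} These never increase $D$. They decrease it at rate at least $(\gamma/B)\sum_i\one_{X_i>Y_i}$.

\emph{Ordinary rings.} For $D$ to increase, $Y_l$ must decrease while $X_l\ge Y_l\ge1$, and the real slice must serve some $i\ne l$ with $X_i\le Y_i$. This $i$ cannot be the winner in state $X$, since it would then also beat $l$ in state $Y$. So $i$ is the owner, and $K<X_i\le Y_i$. As $\Pp(Y_i(t)>K)\le Bh$, these rings increase $D$ at mean rate at most $CNh$.

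\emph{Unshared virtual departures.} Changing $Y_l$, for $l\ne i$, changes $R_i(Y)$ by at most $J_{il}$. At the start of a window, the Efron--Stein inequality conditional on $Y_i$ gives $\E|R_i(Y)-\bar R_i(Y_i)|\le\sqrt{\eta_i}$. Within the window, each coordinate changes with probability at most $2Bh$, and $\sum_{l\ne i}J_{il}\le kB$. So this bound grows by at most $Ch$. Since $\sum_i\sqrt{\eta_i}\le Nh$, these departures increase $D$ at mean rate at most $CNh$.

\emph{Ends of windows.} The mean increase is at most $d(\Phi(p^n,\omega^n),p^{n+1})+CNh^2$.

Since $D(0)=0$ and $D\ge0$, we conclude that
\begin{equation}\label{eq:exceed}
\limsup_{T\to\infty}\frac1T\int_0^T\sum_i\Pp(X_i(t)>Y_i(t))\,dt\le\frac B\gamma\,(\mathrm{loss}+CNh).
\end{equation}
When $X_i>K$, file $i$ is served at every ring that it owns. Comparison with an M/M/1 queue gives $\Pp(X_i(t)\ge K+m)\le\rho^m$, and hence $\E[f_i(X_i);X_i>2K]\le C/K$. In window $n$ we also have $\E f_i(Y_i(t))\le p_i^n(f_i)+ChK^q$. The lemma now follows from (\ref{eq:exceed}), from $hK^q\le1/K\le\gamma^2$, and from
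\[
f_i(X_i)\le f_i(Y_i)+B(2K)^q\one_{X_i>Y_i}+f_i(X_i)\one_{X_i>2K}.\qedhere
\]
\end{proof}

We keep this value of $P$, and note that $Ph\le C\gamma$.

\subsection{The optimality gap}

It remains to extract a good plan from a centralized policy. For a process $X$ controlled at speed $s$, put $Z^n=X(nh)\wedge K$, coordinatewise. For $V\in\cC$, let $M_n(V)$ be the increment of $V(X(t)\wedge K)$ over window $n$, minus its compensator.

\begin{lemma}\label{lem:reference}
There are a policy at speed $s$, a horizon $T=n_0h\in[K/h,h^{-4}]$, and random variables $E_n\ge0$ such that
\begin{gather}
HV(Z^n)-V(Z^{n+1})\le E_n-M_n(V)\quad\text{for all }V\in\cC,\label{eq:onestep}\\
\frac1{n_0}\sum_{n<n_0}\E f(Z^n)+\frac PT\sum_{n<n_0}\E E_n\le\beta^*+CN\gamma .\label{eq:budget}
\end{gather}
\end{lemma}

\begin{proof}
Under any policy at speed $s$, the drift of $V(X\wedge K)$ is at least
\[
h^{-1}(HV-V)(X\wedge K)-B\sum_i\one_{X_i\ge K}.
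\]
The first term changes by at most $2B$ at each jump of $X$. So (\ref{eq:onestep}) holds with
\[
E_n=2Bh\cdot\#\{\text{jumps of $X$ in window }n\}+B\int_{nh}^{(n+1)h}\sum_i\one_{X_i(t)\ge K}\,dt .
\]
The first summand has mean at most $4B^2Nh^2$.

Take the discounted optimal policy at speed $s$, with $\alpha=h^3$. Put
\[
g(t)=\E f(X(t))+PB\sum_i\Pp(X_i(t)\ge K).
\]
By Lemmas~\ref{lem:speed} and~\ref{lem:tail},
\[
\alpha\int_0^\infty e^{-\alpha t}g(t)\,dt\le\beta^*+CN\gamma+CNK^{-c_1}/\gamma\le\beta^*+CN\gamma .
\]
The left side is the mean of $T^{-1}\int_0^Tg$ when $T$ has density $\alpha^2Te^{-\alpha T}$. This density gives mass at least $1-3h$ to $[h^{-2},h^{-4}]$. Using (\ref{eq:order}), we find a $T$ in this interval with $T^{-1}\int_0^Tg\le\beta^*+CN\gamma$. Rounding $T$ down to a multiple of $h$ changes only the constant, and leaves $T\ge K/h$. Finally, $\E f(Z^n)\le\E f(X(t))+CNhK^q$ for $t$ in window $n$. This gives (\ref{eq:budget}).
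\end{proof}

For a set $U$ of files, let $Z_U=(Z_i^n:i\in U,\ n\le n_0)$ denote their entire sampled histories. Consider the conditional law of $(Z_i^n)_{i\in F_j}$ given $Z_U$. Let $\mathrm{TV}_{j,n}(U)$ be its expected total variation distance from the product of its marginals. The next lemma adapts the conditioning argument of~\cite{Montanari,RT} to the sets $F_j$.

\begin{lemma}\label{lem:pin}
If the overlap is at most $h^{7k}$, there is a random set $U$, independent of $X$, such that $\E|U|\le2h^4N$ and
\[
\sum_j\mu_j\,\E\,\mathrm{TV}_{j,n}(U)\le CNh\qquad\text{for every }n\le n_0 .
\]
\end{lemma}

\begin{proof}
Put $u=h^7$ and $m=\lceil h^{-3}\rceil$. Let $U_1',\dots,U_m'$ be independent sets, each containing each file independently with probability $u$. Let $U_r=U_1'\cup\dots\cup U_r'$. Take $U=U_r$, with $r$ independent and uniform in $\{0,\dots,m-1\}$. Then $\E|U|\le2h^4N$.

Fix $n$, $i$ and $r$, and condition on the set $U_r$. Define the conditional mutual informations
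\[
I_{ij}(U_r)=I\big(Z_i^n;Z_{F_j\setminus\{i\}}\mid Z_{U_r}\big),\qquad G_r=I\big(Z_i^n;Z_{U_{r+1}'}\mid Z_{U_r}\big).
\]
Both lie in $[0,1/h]$, since $\log(K+1)\le1/h$. If $F_j\setminus\{i\}\subset U_{r+1}'$, then $I_{ij}(U_r)\le G_r$. For $j\in S_i$, let $\chi_j$ be the indicator of this inclusion divided by its probability. Put $\Xi=\sum_{j\in S_i}\mu_j\chi_j$, so that $\E\Xi\le B$.

The variables $\chi_j$ and $\chi_{j'}$ are independent unless the two servers share a file other than $i$. In that case their covariance is at most $u^{1-k}$. Hence $\operatorname{Var}\Xi\le u^{1-k}\eta_i$. Taking expectations over $U_{r+1}'$,
\[
\sum_{j\in S_i}\mu_jI_{ij}(U_r)\le\E[\Xi G_r]\le B\,\E G_r+h^{-1}\sqrt{u^{1-k}\eta_i}.
\]
By the chain rule, $\sum_rG_r\le1/h$. Average over $r$ and $U_r$, and sum over $i$, to get
\[
\sum_j\mu_j\sum_{i\in F_j}\E I_{ij}(U)\le\frac Nh\Big(\frac Bm+h^{7/2}\Big)\le CNh^2 .
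\]
By the chain rule again, $\sum_{i\in F_j}I_{ij}(U)$ bounds the expected relative entropy of the conditional law of $(Z_i^n)_{i\in F_j}$ with respect to the product of its marginals. Pinsker's inequality, the Cauchy--Schwarz inequality and $\sum_j\mu_j\le BN$ finish the proof.
\end{proof}

\begin{theorem}\label{thm:main}
There are $C,c>0$, depending only on $k,\rho,B,q$, such that the following holds for all $\eta\in(0,1]$. Every network that satisfies (A1)--(A4) and has overlap at most $\eta$ admits a periodic index policy $\pi$, of period at most $1/\eta$, with
\[
\beta(\pi)\le(1+C\eta^c)\,\beta^* .
\]
\end{theorem}

\begin{proof}
If $\eta$ is bounded away from zero, giving priority to owners suffices, by (\ref{eq:order}). Otherwise put $h=\eta^{1/(7k)}$. Take $X$ from Lemma~\ref{lem:reference} and $U$ from Lemma~\ref{lem:pin}. Let $\bar p^n\in\cP$ consist of the conditional marginals of $Z^n$ given $(U,Z_U)$. Let $V^n\in\cC$ attain $\Delta_n:=\Delta(\bar p^n,\bar p^{n+1})$, and choose it as a function of $(U,Z_U)$.

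The only terms of $HV$ that involve several coordinates are the maxima, and these lie in $[0,1]$. So Lemma~\ref{lem:pin} and (\ref{eq:onestep}) give
\begin{align*}
\E\sum_{n<n_0}\Delta_n&\le CNhT+\E\sum_{n<n_0}\big(HV^n(Z^n)-V^n(Z^{n+1})\big)\\
&\le CNhT+\sum_{n<n_0}\E E_n-\E\sum_{n<n_0}M_n(V^n).
\end{align*}
The last term need not vanish, because $V^n$ depends on the future. For a \emph{deterministic} sequence $(V^n)$, however, $\sum_nM_n(V^n)$ is a compensated sum of jumps of size at most one, occurring at total rate at most $2BN$. Therefore
\[
\E\exp\Big(-h\sum_{n<n_0}M_n(V^n)\Big)\le\exp(2BNTh^2).
\]
Given $U$, our sequence takes at most $(K+1)^{|U|n_0}$ values, since $Z^0=0$. Sum the last bound over these values and apply Jensen's inequality:
\[
-\E\sum_{n<n_0}M_n(V^n)\le\frac{\E|U|\,n_0\log(K+1)+2BNTh^2}{h}\le CNhT .
\]
Together with (\ref{eq:budget}) and $Ph\le C\gamma$, this shows that some realization of $(U,Z_U)$ satisfies
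\begin{equation}\label{eq:realization}
\frac1{n_0}\sum_{n<n_0}\bar p^n(f)+\frac PT\sum_{n<n_0}\Delta_n\le\beta^*+CN\gamma .
\end{equation}
Fix this realization. From now on, the $\bar p^n$ are deterministic.

Let $p^0=\bar p^0$. Given $p^n\preceq\bar p^n$, Lemmas~\ref{lem:step} and~\ref{lem:convex} provide $\omega^n$ and $p^{n+1}\preceq\bar p^{n+1}$ with
\[
d(\Phi(p^n,\omega^n),p^{n+1})\le\Delta(p^n,\bar p^{n+1})\le\Delta_n .
\]
Replace $p^{n_0}$ by $p^0$ and repeat periodically. The replacement adds at most $KN/T\le Nh$ to the loss. By (\ref{eq:realization}) and Lemma~\ref{lem:track}, the policy of this plan has cost at most $\beta^*+CN\gamma$. Its period is $T\le h^{-4}\le1/\eta$. Since $\gamma\le C\eta^{c_1/(14k(q+1))}$, the theorem follows from (\ref{eq:order}).
\end{proof}

\subsection{Computation of stationary indices}
\label{sec:stat}

For a set $A$ of files, let $\capa(A)$ be the total capacity of the servers that store a file in $A$. For a random set $A$, let $A^\perp$ contain each file $i$ independently with probability $\Pp(i\in A)$. The network has \emph{correlation gain at most} $\zeta$ if
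\[
\E\capa(A)\le\E\capa(A^\perp)+\zeta N\qquad\text{for every random set }A .
\]
This is an additive version of the correlation gap of~\cite{ADSY}. We shall use the identity
\begin{equation}\label{eq:layer}
\sum_j\mu_j\max_{i\in F_j}W_i(y_i)=\int_0^1\capa\{i:W_i(y_i)>\theta\}\,d\theta .
\end{equation}
It shows that the maximum defining $\Delta(p,p)$ is attained with each $W_i(y)$ of the form $\one_{y>m_i}$. So $\Delta(p,p)/h$ is the largest violation of (\ref{eq:border}) at speed $s$:
\begin{equation}\label{eq:violation}
\frac{\Delta(p,p)}h=\max_{m\in\{0,\dots,K+1\}^N}\Big[\sum_i\Lambda_ip_i(\ge m_i)-s\sum_j\mu_j\Big(1-\prod_{i\in F_j}p_i(\le m_i)\Big)\Big].
\end{equation}
Define
\[
\hat\beta=\min_{p\in\cP}\big\{p(f)+P\,\Delta(p,p)/h\big\}.
\]

\begin{theorem}\label{thm:stat}
Assume (A1)--(A4), overlap at most $\eta>0$, and correlation gain at most $\zeta$. Then some stationary index policy $\pi$ satisfies
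\[
\beta(\pi)\le\big(1+C(\eta+\zeta)^c\big)\beta^* .
\]
If $h=\sqrt{\eta+\zeta}$ is sufficiently small, then also $|\hat\beta-\beta^*|\le C(\eta+\zeta)^c\beta^*$.
\end{theorem}

\begin{proof}
As before, we may assume that $h=\sqrt{\eta+\zeta}$ is small. In Lemma~\ref{lem:reference}, let $Z=Z^n$ for an independent uniform $n<n_0$, and let $\bar p$ consist of the marginals of $Z$. For fixed $V$, the variables $M_n(V)$ have mean zero. Averaging (\ref{eq:onestep}) gives
\[
\E HV(Z)-\E V(Z)\le\frac1{n_0}\Big(KN+\sum_{n<n_0}\E E_n\Big).
\]
By (\ref{eq:layer}), $\bar p(HV)\le\E HV(Z)+h\zeta N$. Hence $\Delta(\bar p,\bar p)/h\le2Nh+T^{-1}\sum_n\E E_n$. Now (\ref{eq:budget}) gives $\hat\beta\le\beta^*+CN\gamma$.

Let $p^0$ attain $\hat\beta$. Apply Lemma~\ref{lem:step} repeatedly to the pair $(p^n,p^n)$, obtaining $\omega^n$ and $p^{n+1}\preceq p^n$. Each step solves a finite matrix game. By Lemma~\ref{lem:convex} and (\ref{eq:greedy}), every $V\in\cC$ satisfies
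\[
p^{n+1}(HV)\le p^n(HV)\le\Phi(p^n,\omega^n)(V)\le p^{n+1}(V)+\Delta(p^n,p^n).
\]
So $\Delta(p^n,p^n)$ is nonincreasing. The means of $(y-m)^+$ under $p_i^n$ are also nonincreasing, so $p^n$ converges to some $p\preceq p^0$. Let $\omega$ be a limit point of $\omega^n$. By continuity, $d(\Phi(p,\omega),p)\le\Delta(p^0,p^0)$.

The constant plan $(p,\omega)$ defines a stationary index policy $\pi$. By Lemma~\ref{lem:track},
\[
\beta^*\le\beta(\pi)\le\hat\beta+CN\gamma\le\beta^*+CN\gamma .
\]
Both claims follow from (\ref{eq:order}).
\end{proof}

\begin{corollary}\label{cor:random}
Fix $k$ and $\rho'<1$. Let the $\Lambda_i$ lie in a fixed compact subset of $(0,\infty)$, and assume (A4). Take $M$ equal servers of total capacity $\bar\mu=\sum_i\Lambda_i/\rho'$. Let each store the files obtained in $k$ independent draws from the distribution $w_i=\Lambda_i/\sum_l\Lambda_l$. Suppose $N\to\infty$ and $M/(N\log N)\to\infty$.

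With probability tending to one, some stationary index policy has cost $(1+o(1))\beta^*$. Moreover, with $h=(N/M+1/N)^{1/8}$ and $g(u)=1-(1-u)^k$, $\beta^*$ is $1+o(1)$ times the value of the convex program
\[
\min_{p\in\cP}\Big\{p(f)+P\max_m\Big[\sum_i\Lambda_ip_i(\ge m_i)-s\bar\mu\,g\Big(\sum_iw_ip_i(>m_i)\Big)\Big]\Big\}.
\]
\end{corollary}

\begin{proof}
Let the first file drawn by a server own all its rings. Chernoff bounds show that (A2) and (A3) hold with probability tending to one, for fixed $\rho\in(\rho',1)$ and a suitable fixed $B$. Each $J_{il}$ is $\bar\mu/M$ times a binomial variable of mean at most $CM/N^2$. So the average in (\ref{eq:overlap}) has mean at most $Ch^8$, and it is at most $h^2/2$ with probability tending to one.

For fixed $A$, $\capa(A)$ is a sum of $M$ independent terms, with total mean $\bar\mu g(w(A))$. Hoeffding's inequality and a union bound over the $2^N$ sets give, with probability tending to one,
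\begin{equation}\label{eq:uniform}
\max_A|\capa(A)-\bar\mu g(w(A))|\le CN\sqrt{N/M}\le CNh^4 .
\end{equation}
Now let $A$ be a random set. Concavity of $g$ gives $\E\capa(A)\le\bar\mu g(\E w(A))+CNh^4$. Since $\operatorname{Var}w(A^\perp)\le C/N$ and $|g''|\le k^2$, we also have $|\E\capa(A^\perp)-\bar\mu g(\E w(A))|\le CNh^4$. So Theorem~\ref{thm:stat} applies with $\eta=\zeta=h^2/2$. By the last estimate and (\ref{eq:violation}), the value of the displayed program differs from $\hat\beta$ by at most $CPNh^4=o(N)$.
\end{proof}

\textbf{Note:} Whittle's relaxation is not tight even here. Take identical files, $f_i(x)=x$, $k=3$ and $\rho'=7/8$. The relaxation in~\cite{PBK} imposes the capacity constraints only on average. It allows every nonempty file to use all its servers at full rate, at a cost of $7/17+o(1)$ per file. Under a true policy of finite cost, let $u$ be the long-run mean fraction of nonempty files. Throughput and (\ref{eq:uniform}) force $g(u)\ge7/8-o(1)$. So the cost per file is at least $1/2-o(1)$.

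\section{Limitations on General Placements}
\label{sec:limits}

Both negative results use one construction, with parameters $0<\varepsilon<e\le1$, a large $R$ and a small $\kappa>0$. There are $N'$ \emph{primary} files, each with arrival rate $R$ and cost $x$. They are divided into groups. A group with $m$ primary files also has $m$ \emph{auxiliary} files, each with arrival rate $R^2-R+e-\varepsilon$ and cost $\kappa x$. Every pair of a primary and an auxiliary file in the group has its own \emph{fast} server, of rate $R^2/m$.

There are also \emph{slow} servers, which store only primary files. In both applications, their capacity can be split so that every primary file receives exactly $e$. Splitting all fast servers in one suitable proportion then gives (A2) with $\rho=1-\varepsilon/(R^2+e)$.

The arrival rate of a group exceeds its fast capacity by $m(e-\varepsilon)$. Under a policy of finite cost, $\E\sum_iX_i(t)$ is Lipschitz in $t$ and has bounded time averages, so it is $o(t)$. Therefore
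\begin{equation}\label{eq:need}
\text{each group receives slow service at long-run mean rate at least }m(e-\varepsilon).
\end{equation}

A \emph{mode} assigns each slow server to one of its files. Let $e_i(z)$ be the rate assigned to file $i$ in mode $z$, and call $i$ \emph{active} if $e_i(z)>0$.

\begin{lemma}\label{lem:gadget}
Suppose there is a finite list of modes, each with at most $n_*$ active files and with all $e_i(z)\le k$. Suppose that, in each group, the average of $e_i(z)$ over primary files and modes is $e$. Then $R$ and $\kappa$ can be chosen, depending only on $k$ and $\varepsilon$, so that $\beta^*\le n_*+\varepsilon N'$.
\end{lemma}

\begin{proof}
Resample the mode uniformly at rate one, and let the slow servers follow it. Put $\chi_i=\one\{X_i>\one_{i\text{ active}}\}$. A fast server works on its primary file $i$ if $\chi_i=1$, and on its auxiliary file otherwise.

For a primary file, $(X_i-1)^+$ is dominated by an M/M/1 queue with rates $R$ and $R^2$. The time average of $\E\chi_i$ is at most $1/R$, since departures cannot exceed arrivals. As $X_i\le\one_{i\text{ active}}+\chi_i+(X_i-1)^+$, the primary files cost at most $n_*+2N'/(R-1)$.

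Let $\varphi_i=X_i$ if $X_i\ge1$, and $\varphi_i=e_i(z)/R$ if $X_i=0$. Checking the cases $X_i=0$, $X_i=1$ and $X_i\ge2$ shows that the drift of $\varphi_i$ is at most
\[
R-e_i(z)-R^2\chi_i+k^2/R .
\]
Fix an auxiliary file $b$, and use a bar for averages over the primary files of its group. Put $G=X_b+\bar\varphi+k-\bar e(z)\ge X_b$. The drift of $-\bar e(z)$ is $\bar e(z)-e$. When $X_b>0$, the drift of $X_b$ is $-R+e-\varepsilon+R^2\bar\chi$. The drift of $G$ is then at most $-\varepsilon+k^2/R$.

Choose $R$ so that $k^2/R$ and $2/(R-1)$ are at most $\varepsilon/2$. In all states, the drift and the rate of quadratic variation of $G$ are bounded in terms of $k$ and $R$. When $X_b=0$, we have $G\le\bar X+k+1$. So the drift of $G^2$ is at most $-\varepsilon G+C'(1+\bar X)$, where $C'$ depends only on $k$ and $\varepsilon$. Since $\E\bar X\le2$, the time average of $\E X_b$ is asymptotically at most $3C'/\varepsilon$. Take $\kappa\le\varepsilon^2/(6C')$.
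\end{proof}

\begin{theorem}\label{thm:clock}
For every $k\ge2$ there are $\rho<1$ and $B$ with the following property. For every $\eta>0$, there is a network with linear costs, satisfying (A1)--(A4) and with overlap at most $\eta$, on which every stationary index policy has cost at least $\frac18(\log k)\,\beta^*$.
\end{theorem}

\begin{proof}
Take $k$ groups of $n$ primary files. For each choice of one primary file from every group, create a slow server of rate $n^{1-k}$. Put $e=1/k$ and $\varepsilon=1/k^2$. In mode $z\in\{1,\dots,k\}$, assign every slow server to its file in group $z$. Lemma~\ref{lem:gadget} gives $\beta^*\le2n$. The assumptions hold with $\rho$ and $B$ independent of $n$. All $J_{il}$ are $O(1/n)$ and have bounded row sums, so the overlap is $O(1/n)$.

Consider a stationary index policy of finite cost. A file that wins a slice still wins it if the other queues are shortened. Common arrivals and rings therefore preserve the coordinatewise order, so the chain is monotone. It starts empty, so its law increases with time. Let $u_z$ be the limit of the mean fraction of nonempty primary files in group $z$.

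Harris's theorem~\cite{Harris} concerns a monotone continuous time chain on a finite partially ordered set that jumps only between comparable states. It says that, from a deterministic initial state, increasing functions of the state at any time are nonnegatively correlated. Apply it with arrivals blocked at a high level, and let the level tend to infinity. The probability that several queues are all empty is then at least the product of the individual probabilities. With (\ref{eq:need}), this gives, for every set $G$ of groups,
\[
|G|\Big(\frac1k-\frac1{k^2}\Big)\le1-\prod_{z\in G}(1-u_z).
\]
Let $u=\sum_zu_z$ and $G=\{z:u_z\le1/2\}$. Then $|G|\ge k-2u$, and the product is at least $4^{-u}$. Hence $k\le4^u(1+2u)\le\exp(4u)$. The policy costs at least $nu\ge\frac n4\log k$.
\end{proof}

\begin{theorem}\label{thm:hard}
For every sufficiently large $k$ there are $\rho<1$ and $B$ with the following property. For every fixed $\eta>0$, it is NP-hard to approximate $\beta^*$ within a factor $\frac14\log k$ on networks with linear costs that satisfy (A1)--(A4) and have overlap at most $\eta$.
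\end{theorem}

\begin{proof}
For large $D$, it is NP-hard to approximate the size of a smallest dominating set in graphs of degree at most $D$ within a factor $\log D-O(\log\log D)$~\cite{CC}. Take a graph with $v$ vertices and degree at most $k-1$. Let $\tau\ge v/k$ be the size of its smallest dominating set.

Form one group, whose primary files are $n$ copies of each vertex. Let $\mathcal N(u)$ be the closed neighborhood of a vertex $u$. For each $u$, and each choice of one copy of every vertex in $\mathcal N(u)$, create a slow server of rate $n^{1-|\mathcal N(u)|}$ that stores these copies. Giving each such server to its copy of $u$ gives every primary file the rate $e=1$. Put $\varepsilon=1/(2k)$. The assumptions hold with $\rho$ and $B$ depending only on $k$. The overlap is $O(1/n)$ uniformly in the graph, so $n$ can be a constant. The network then has polynomial size.

Take a smallest dominating set, and choose in it a dominator of each vertex. Use a single mode, which assigns each server created for $u$ to its copy of the dominator of $u$. Lemma~\ref{lem:gadget} gives $\beta^*\le n\tau+\varepsilon vn\le\frac32n\tau$.

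Conversely, in any state, choose one copy of each vertex independently and uniformly. The vertices whose chosen copies are nonempty, together with the vertices that they fail to dominate, form a dominating set. Taking expectations,
\[
n\tau\le\#\{\text{nonempty primary files}\}+\sum_{j\text{ slow}}\mu_j\one\{\text{all files in $F_j$ are empty}\}.
\]
The total slow capacity is $vn$. By (\ref{eq:need}), the last sum has long-run mean at most $\varepsilon vn\le n\tau/2$ under any policy of finite cost. So $\beta^*\ge\frac12n\tau$.

An approximation of $\beta^*$ within $\frac14\log k$ therefore approximates $\tau$ within $\frac34\log k$, which is NP-hard for large $k$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}

Under (A1)--(A4), periodic index policies approach the centralized optimum on every placement as the overlap vanishes. Stationary tables suffice when the correlation gain also vanishes, as it does for highly replicated random placements. In general the time dependence is needed, and the optimal cost is hard to approximate. Our constants deteriorate as the load approaches one, and we have not determined the best exponent in Theorem~\ref{thm:main}. It would also be useful to allow file popularities of widely different orders and general file size distributions.

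\end{document}
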